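# Wireless Scheduling at the Exact SINR Threshold: An Asymptotic (3/2+ε)-Approximation in Fading Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Link scheduling with power control asks for a partition of $n$ wireless links into few slots, so that all links in a slot can reach a given signal-to-interference-plus-noise (SINR) threshold $\beta$. Halldórsson and Tonoyan approximated the optimum within $O(\log^*\Delta)$, where $\Delta$ is the spread of the link lengths. They also showed that their conflict graphs can do no better.

We give a randomized polynomial-time algorithm that uses at most $(3/2+\varepsilon)\,OPT+O(\log n)$ slots, for any fixed $\varepsilon>0$. It applies to any fixed $\beta>1$, with positive noise and unlimited powers, in fading metrics such as the plane with path loss exponent above 2. The threshold is met exactly, and the bound does not depend on $\Delta$.

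The proof shows that deleting about a third of a feasible set leaves constant slack everywhere except inside disjoint pairs of links. The slack allows feasibility to be described by additive budgets on a tree, and the pairs are selected by a matching.

## 1 Introduction

**Wireless scheduling.** Links that transmit together interfere with each other. In the physical model, a set of links is *feasible* if powers can be chosen so that each receiver hears its own sender at least $\beta$ times as strongly as the noise and the other senders combined. The Scheduling problem asks for a partition of a set $L$ of links into the least number, $OPT$, of feasible sets.

**Beyond conflict graphs.** Halldórsson and Tonoyan [10] obtained an $O(\log^*\Delta)$-approximation by coloring a conflict graph. Here $\Delta$ is the largest link length divided by the smallest. The loss persists for long schedules, as one sees by replicating the links of their tight example.

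A ratio close to 1 faces two obstacles. Weak interference from many length scales adds up, so it has to be accounted for accurately. Also, an optimal slot may be arbitrarily close to infeasible, and then any rounding of positions or powers destroys it.

**Our results.** We prove the following theorem. The model is specified in Sec. 2.

**Theorem 1.** *Fix $\varepsilon>0$, a threshold $\beta>1$, and a path loss exponent $\alpha$ larger than the doubling dimension of the metric. Assume positive noise and unlimited powers. There is a randomized algorithm, with expected polynomial running time, that partitions any $n$ links into at most*
$$(3/2+\varepsilon)\,OPT+O(\log n)$$
*feasible sets.*

The hidden constant and the degree of the polynomial depend on the fixed parameters. The leading factor depends on none of $\alpha$, $\beta$, $\Delta$ or the dimension. Thus the asymptotic ratio drops from $O(\log^*\Delta)$ to $3/2+\varepsilon$. By also running the algorithm of [10] and keeping the shorter schedule, one retains its guarantee when $OPT$ is small.

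**Related work.** The geometric SINR model goes back to Gupta and Kumar [8], and its worst-case study to Moscibroda and Wattenhofer [18]. Scheduling is NP-hard in the plane, both with uniform power [5] and, for $\alpha\ge3$, with power control [17].

Grouping links by length gives an $O(\log\Delta)$-approximation [5, 9]. Kesselheim's constant-factor algorithm for finding a largest feasible set [15, 16] gives $O(\log n)$. The framework of [10] was later extended to oblivious powers and to non-uniform rates, with doubly logarithmic ratios [11, 12]. For a common threshold and arbitrary power control, $O(\log^*\Delta)$ is the best published ratio that we know of [10, 12].

**Sources of the techniques.** Our overall plan is to create slack everywhere except in groups of two, and to treat those groups by matching. Bansal, Eliáš and Khan [1] used this plan for two-dimensional vector packing, together with the rounding theorem of [3], which we also use. Our layouts combine shifting [13] with padded decompositions [7], and our linear program is a configuration program in the tradition of [14].

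Lemma 4 adapts Brandenburg's trick [2] from the theory of Wiener's lemma. The exponential estimates of Sec. 5 are modeled on those of Frazier, Nazarov and Verbitsky [4] for symmetric kernels. Their estimates leave a constant factor in the exponent, which we cannot afford.

**Roadmap to the rest of the paper.** Sec. 2 expresses feasibility through walks, and Sec. 3 creates the slack. Sec. 4 defines certificates, and Sec. 5 shows that they capture feasibility once there is slack. Sec. 6 proves Thm. 1, and Sec. 7 discusses its limits.

## 2 Definitions: Metrics, Feasibility, Walks

**Communication links.** Link $i$ has a sender $s_i$, a receiver $r_i$ and length $l_i=d(s_i,r_i)>0$. Senders and receivers are called *nodes*. The distance between two objects made of nodes is the least distance between their nodes. We scale so that the shortest link has length 1.

**Fading metrics.** We assume constants $C_0$ and $m<\alpha$ such that, for $0<u\le h$, a ball of radius $h$ holds at most $C_0(h/u)^m$ points of mutual distance at least $u$. Covering a ball by balls of radius $u$, and then summing over annuli of radii $2^kh$, gives the following.

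**Fact 1.** *Suppose a measure gives mass at most $M$ to every ball of radius $u$, and let $h\ge u$. Then a ball of radius $h$ has mass $O(M(h/u)^m)$. The integral of $d(z,\cdot)^{-\alpha}$ over the points at distance at least $h$ from $z$ is $O(Mu^{-m}h^{m-\alpha})$.*

**Feasibility.** Write $g(x,y)=d(x,y)^{-\alpha}$ and $w_i=\beta l_i^\alpha$, and let $N>0$ be the noise. A set $S$ is *feasible* if there are powers $P_i>0$ with
$$P_i\ge w_i\Big(N+\sum_{i'\in S\setminus\{i\}}P_{i'}\,g(s_{i'},r_i)\Big)\qquad\text{for all } i\in S.$$

**Walks.** A *system* is a finite set $X$ whose elements $j$ have a weight $w_j>0$, a sender $s_j$ and a receiver $r_j$. We allow $s_j$ and $r_j$ to be probability distributions on nodes, and extend functions such as $g$ bilinearly.

A *walk* is a nonempty sequence $\pi=(j_1,\dots,j_k)$ in which consecutive elements are distinct. It has $|\pi|=k$ elements, starts at $r(\pi)=r_{j_1}$, and ends at $s(\pi)=s_{j_k}$. Its weight is
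$$w(\pi)=w_{j_1}\,g(s_{j_1},r_{j_2})\,w_{j_2}\cdots g(s_{j_{k-1}},r_{j_k})\,w_{j_k}.$$
Each passage from a sender to a receiver is a *jump*. We put
$$\langle x,\pi,y\rangle=g(x,r(\pi))\,w(\pi)\,g(s(\pi),y).$$

Let $A(X)$ be the matrix with zero diagonal and off-diagonal entries $w_jg(s_j,r_{j'})$. We call $X$ *$\theta$-robust* if $\sum_\pi e^{\theta|\pi|}w(\pi)<\infty$. Equivalently, the spectral radius of $A(X)$ is less than $e^{-\theta}$. By the Perron–Frobenius theorem, a set of links is feasible if and only if it is $0$-robust. In a $0$-robust system the diagonal entries of $A(X)^2$ are less than 1, that is,
$$\sum_{j'\ne j}w_jw_{j'}\,g(s_j,r_{j'})\,g(s_{j'},r_j)<1. \tag{1}$$

**Computation.** Operations on real numbers have unit cost. The running time is polynomial in $n$ and in the logarithm of the largest item size, defined below. That logarithm is polynomial in the input length when $\alpha$, $\beta$ and the squared distances are rational.

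## 3 From Feasibility to Robustness

Two links that are barely feasible together respond to outside interference almost like one link of very large weight. We merge such links, and then show that all other lack of slack can be removed by deletions.

### 3.1 Singles and Pairs

The *margin* of two links $1,2$ is $\sigma=1-w_1w_2\,g(s_1,r_2)\,g(s_2,r_1)$. They form a *pair* if $0<\sigma\le1/4$. An *item* is a pair or a single link (a *single*). A *family* is a set of disjoint items.

Let $W(i,i')$ be the total weight of the walks from $i$ to $i'$ inside a pair $a$. Then
$$W(i,i)=w_i/\sigma,\qquad W(i,i')=w_i\,g(s_i,r_{i'})\,w_{i'}/\sigma\quad(i\ne i').$$
Dividing the off-diagonal entries by $\sqrt{1-\sigma}$ gives a matrix $W^+\ge W$ of rank one. Write
$$W^+(i,i')=w_a\,r_a(i)\,s_a(i'),$$
where $r_a$ and $s_a$ are probability distributions on the receivers and the senders of $a$. For a single $i$, put $W=W^+=w_i$. Every family is now a system. The *size* of an item is $\Lambda_a=w_a^{1/\alpha}$.

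**Fact 2.** *The links of a $0$-robust family form a feasible set. A $\theta$-robust family stays $\theta$-robust when an item is removed or a pair is replaced by one of its links.*

For the first statement, cut each walk on links into maximal runs inside one item and use $W\le W^+$. The second follows from $w_i\le W^+(i,i)$.

The next lemma says that a pair of small margin is very sensitive to anything nearby. Its constants depend only on $\alpha$ and $\beta$.

**Lemma 1.** *A pair $a$ of margin $\sigma$ has diameter $O(\sigma^{1/\alpha}\Lambda_a)$. Let $x$ be a node of $a$ and let $0<\rho\le\rho'$. If one of the points $z,z'$ is within $\rho$ of $x$ and the other is within $\rho'$, then*
$$w_a\,g(s_a,z)\,g(z',r_a)=\Omega\Big(\rho^{-\alpha}\min\big\{\sigma^{-1}(\rho/\rho')^\alpha,\ (\Lambda_a/\rho')^\alpha\big\}\Big).$$

*Proof.* Let $l_2\le l_1$. The distances $d(s_1,r_2)$ and $d(s_2,r_1)$ have product $O(l_1l_2)$ and sum at least $l_1-l_2$. Hence the smaller one is $O(l_2)$. The diameter is therefore $O(l_1)$, and $w_a\ge w_1/\sigma$ gives the first claim.

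Put $\bar d(p)=d(p,x)+\rho$. By the triangle inequality, the left side of the second claim is at least
$$(\rho/\rho')^\alpha\sum_{i,i'}W^+(i,i')\,\big(\bar d(r_i)\,\bar d(s_{i'})\big)^{-\alpha}.$$
If $\rho\ge l_1$, all values of $\bar d$ are $O(\rho)$, and the sum is $\Omega(\Lambda_a^\alpha\rho^{-2\alpha})$.

Otherwise some link $i$ of $a$ has $l_i\ge\rho$ and a node within $O(\rho)$ of $x$. Indeed, take the link containing $x$ if it is long enough, and link 1 if it is not. The term $(i,i)$ alone is then $\Omega(\sigma^{-1}\rho^{-\alpha})$. ∎

**Lemma 2.** *There is a constant $0<\gamma_0<1/4$ such that any two items of a $0$-robust family satisfy $d(a,a')\ge\gamma_0\min(\Lambda_a,\Lambda_{a'})$, provided the margins of its pairs are below a suitable constant.*

*Proof.* Two links of a feasible set are more than $\beta^{1/\alpha}-1$ times the shorter length apart [10, Thm. 6]. This settles the case of two singles.

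Otherwise, let $\Lambda_{a'}\le\Lambda_a$, and suppose a node $x$ of $a$ is within $\gamma_0\Lambda_{a'}$ of $a'$. All nodes of $a'$ are within $\rho'=2\Lambda_{a'}$ of $x$. All its senders or all its receivers are within $\rho=2\gamma_0\Lambda_{a'}$, and both are if $a'$ is a pair.

Consider $w_aw_{a'}\,g(s_a,r_{a'})\,g(s_{a'},r_a)$. If $a$ is a pair of margin $\sigma$, this product is $\Omega(\min\{\sigma^{-1},\gamma_0^{-\alpha}\})$ by Lemma 1. If $a$ is a single and $a'$ a pair, it is at least $(4\gamma_0)^{-\alpha}$. For small $\gamma_0$ and $\sigma$, both contradict (1). ∎

### 3.2 Thinning a Feasible Set

We view interference as a Markov chain. Robustness follows if the chain dies at a constant rate per change of item. A chain that keeps finding new links is killed by a sparse random deletion. A chain that does not is confined to a small trap, and every trap has at least three links.

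**Theorem 2.** *For all $\varepsilon,\sigma\in(0,1/4]$ there is $\theta\in(0,1/2]$ with the following property. Let $S$ be a feasible set in which every pair of margin at most $\sigma$ has margin at most $\theta$. Then there is a random $\theta$-robust family, made of such pairs and of singles from $S$, that covers each link of $S$ with probability at least $2/3-\varepsilon$.*

*Proof.* Let $A=A(S)$, and take a positive vector $h$ with $Ah\le h$. The numbers $p_{ii'}=A_{ii'}h_{i'}/h_i$ define a Markov chain on $S$, which dies with the remaining probability in each step. It dies almost surely. Two links have margin $1-p_{ii'}p_{i'i}$, so the chain passes from either link of a pair to the other with probability at least $3/4$. In particular, *the pairs in a feasible set are disjoint*.

Partition $S$ into *blocks*: the pairs of margin at most $\sigma$, and the remaining singles. A *move* is a step into another block. Choose $k$ with $2(1-\varepsilon/2)^k\le\varepsilon/2$, and let $p_0=\sigma/(4k)$.

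Fix a leader in each block. Draw an arc $U\to V$ if, from the leader of $U$, the first move enters $V$ with probability at least $p_0$. From any link of $U$, the arc is then followed with probability at least $p_0/2$. A block *leaks* if the probabilities of its arcs, from its leader, sum to at most $1-\sigma/2$.

A *trap* is a strongly connected component with no outgoing arc, at most $k$ blocks, and no leaking block. A trap has at least two blocks. If it consisted of two singles, their margin would be less than $1-(1-\sigma/2)^2<\sigma$, and they would have formed one block. So every trap has at least three links.

*First round.* Delete one uniformly random link from each trap, and fix this choice. Put $K=k^2+k$ and $c=(p_0/2)^K$. Start the original chain at any link. Let $\mathcal A$ be the event that, while making at most $K$ moves, it dies, meets a deleted link, or visits more than $k$ links. We claim that $\Pr[\mathcal A]\ge c$.

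Let $\mathcal V$ be the set of blocks visited so far, and suppose $|\mathcal V|\le k$. If a block outside $\mathcal V$ is reachable from the current block by arcs, then one is reachable by at most $k$ arcs. Otherwise the reachable blocks contain a component with no outgoing arc. In that case fewer than $k$ arcs lead to a trap or to a leaking block. From a leaking block, the chain dies or moves out of $\mathcal V$ with probability at least $(\sigma/2-kp_0)/2\ge p_0/2$.

Thus, with probability at least $(p_0/2)^k$, the chain dies, enlarges $\mathcal V$ or is in a trap within $k$ moves. Inside a trap, it meets the deleted link within $k$ moves with at least the same probability. At most $k+1$ such phases are needed, which proves the claim.

*Second round.* Delete each link independently with probability $\varepsilon/2$. Call a link *safe* if the chain started there has probability at least $c/2$ of dying or meeting a deleted link while making at most $K$ moves. A fixed trajectory in $\mathcal A$ escapes both fates with probability at most $(1-\varepsilon/2)^k$ over this round. By Markov's inequality, a link is unsafe with probability at most $\varepsilon/2$.

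*Third round.* Delete all unsafe links. The family consists of what remains of the blocks. Each link survives with probability at least $2/3-\varepsilon$.

For surviving links, let $Q(i,i'')$ be the probability that the first move from $i$ leads to $i''$ with no deleted link met on the way. The rows of $Q^{K+1}$ sum to at most $1-c/2$. So $Q$ has spectral radius at most $e^{-2\theta}$, for some $\theta\in(0,1/2]$ depending only on $\varepsilon$ and $\sigma$.

The matrix $Q$ is diagonally similar to the matrix with entries $\sum_{i'}W(i,i')g(s_{i'},r_{i''})$ for $i,i''$ in different items. Replacing $W$ by $W^+$ multiplies the entries by at most $(1-\theta)^{-1/2}<e^\theta$. Since each $W^+$ has rank one, the resulting matrix has the same nonzero eigenvalues as the matrix of the family. Hence the family is $\theta$-robust. ∎

## 4 Definitions: Layouts, Patterns, Certificates

Throughout Secs. 4 and 5, fix an integer $q\ge4$ and $\delta\in(0,1/12]$. Put
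$$B=3/\delta,\qquad \gamma=\gamma_0/(2B^{1/\alpha}),\qquad \nu=(\alpha-m)/3.$$
Let $R$ be a sufficiently large integer and let $\eta=1/\ln R$. **Only singles and pairs of margin at most $e^{-R}$ count as items in these two sections.** Constants in $O(\cdot)$ may depend on $q$ and $\delta$, but not on $R$. The term $o(1)$ tends to zero as $R\to\infty$, uniformly over instances and levels.

**Layouts.** There is one *layout* for each $f,f'\in\{1,\dots,q\}$. Its scales are
$$u_t=R^{3(qt-f)},\qquad \ell_t=R^3u_{t-1},\qquad D_t=Ru_t.$$
An item has *level* $t\ge1$ if $\ell_t\le\Lambda_a<u_t$. Note that $D_{t-1}=\ell_t/R^2$. By Lemma 1, a pair of level $t$ has diameter at most $D_{t-1}$.

The nodes are partitioned into nested *cells*. Cells of level 0 are single points. For $t\ge1$, fix an ordered maximal $D_t/8$-separated set of nodes, called centers, independently of $f'$. Assign each cell of level $t-1$ to the first center within distance $(1+f'/q)D_t/8$ of it. The cells assigned to one center are the *children* of one cell of level $t$. By induction, this cell has diameter at most $D_t$. We stop at the highest level of an item.

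A node is *padded* at level $t$ if all nodes within $\sqrt R\,u_t$ of it lie in its level-$t$ cell. An item is *kept* if it has a level and its nodes are padded at that level. Its nodes then share a cell of that level, its *home*.

**Lemma 3.** *Each item is kept in all but a fraction $C_1/q$ of the layouts, where $C_1=1+4C_08^m$.*

*Proof.* Exactly one value of $f$ leaves the item without a level. Fix another value, and suppose a node $x$ of the item is not padded at its level $t$. Then some center is within the assignment radius of exactly one of two cells of level $t-1$: that of $x$, and that of a node within $\sqrt R\,u_t$ of $x$.

The distance from $x$ to this center differs from the radius by at most $\sqrt R\,u_t+D_{t-1}<D_t/(16q)$. A center can do this for at most one $f'$. At most $C_08^m$ centers are within $D_t$ of $x$, and the item has at most four nodes. ∎

**Patterns.** Let $v$ be a level-$t$ cell that is the home of some kept item. Its *ports* are a fixed maximal $D_{t-1}$-separated set of its padded nodes. A *token* $j$ consists of ports $s_j,r_j$, possibly equal, and a weight $w_j\in[\ell_t^\alpha,Bu_t^\alpha]$ that is an integer power of $e^\delta$. Its size is $\lambda_j=w_j^{1/\alpha}$, and we require $d(s_j,r_j)\le2\lambda_j$.

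A *pattern* of $v$ is a $\delta$-robust set of tokens in which $d(j,j')\ge\gamma\min(\lambda_j,\lambda_{j'})$ for all $j\ne j'$. Cells that are not homes have only the empty pattern. For fixed $R$, a cell has a bounded number of patterns. Patterns of different level-$t$ cells are more than $\sqrt R\,u_t$ apart.

**Territories.** Suppose $v$ carries a pattern. A child $v'$ of $v$ is *claimed* by the smallest token $j$ of the pattern with $d(j,v')\le\eta\lambda_j$, if there is one. Ties are broken in a fixed way.

The *territory* of a token consists of the children it claims and, recursively, the unclaimed children of cells in its territory. It is determined by the token's own pattern and the patterns inside the territory. Once every cell carries a pattern, distinct tokens have disjoint territories.

**Costs.** For a pattern $\kappa$, a sender $x$ and a receiver $y$, let
$$\tau_\kappa(x)=\sum_{\pi\text{ in }\kappa}g(x,r(\pi))\,w(\pi),\qquad \tau_\kappa(y)=\sum_{\pi\text{ in }\kappa}w(\pi)\,g(s(\pi),y).$$
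An item $a$ pays a cost for each pattern it tolerates, and a total cost $b$ raises its effective weight to $\Phi_a(b)$. For a single,
$$c_a(\kappa)=\ln(1+\tau_\kappa(s_a))+\ln(1+\tau_\kappa(r_a)),\qquad \Phi_a(b)=\frac{w_ae^b}{1-\beta(e^b-1)}.$$
For a pair,
$$c_a(\kappa)=w_a\sum_{\pi\text{ in }\kappa}\langle s_a,\pi,r_a\rangle,\qquad \Phi_a(b)=\frac{w_a}{1-b}.$$
We set $\Phi_a(b)=\infty$ when the denominator is not positive.

**Options and certificates.** Let $a$ be a kept item of level $t$. An *option* for $a$ consists of a pattern of its home, a token $j$ in that pattern, and patterns for the cells of the territory of $j$, chosen from the top down. Its cost $b$ is the sum of $c_a$ over the patterns in the territory, each term rounded down to a multiple of $1/(Rn^2)$. We require:

- **(O1)** The senders of $a$ are within $2D_{t-1}$ of $s_j$, and its receivers are within $2D_{t-1}$ of $r_j$.
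- **(O2)** $d(a,j')\ge\gamma\lambda_{j'}$ for every token $j'$ in the territory.
- **(O3)** $e^{3\delta}\Phi_a(b)\le w_j\le Bw_a$.

There are at most $n^2$ homes, so rounding loses at most $1/R$. By (O3), $b<1$ and the denominator of $\Phi_a(b)$ is at least $1/B$.

A *certificate* for a family of kept items gives every cell $v$ a pattern $\kappa_v$ and gives the items distinct tokens, so that each item obtains an option.

## 5 Capturing Feasibility with Certificates

We show that a family with a certificate is $0$-robust, and that a $6\delta$-robust family of kept items has a certificate. Both proofs eliminate the levels from the bottom up. Each approximation is charged either to an element of a walk or to a geometric series, so errors do not grow with the number of levels.

### 5.1 Walks on One Level

We first need a bound on walks that does not depend on the size of a pattern. Walks that end nearby are controlled by the spectral radius. Walks that end far away contain a long jump, where they can be cut in two.

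**Lemma 4.** *Let $X$ be a system whose senders and receivers are points, with $d(s_j,r_j)\le u$ and $w_j\le u^\alpha$. Suppose $A(X)$ has spectral radius at most 1. Then the $k$-element walks that start (or end) in a given ball of radius $u$ have total weight at most $u^\alpha\exp(Ck^\vartheta)$. Here $C$ and $\vartheta<1$ depend only on $\alpha$, $m$ and $C_0$.*

*Proof.* Scale so that $u=1$. Let $Z_k\ge1$ be the least common bound on these totals. By symmetry, it suffices to consider walks that start within distance 1 of a point $z$.

Let $Y_{jj'}$ be the weight of the $k$-element walks from $j$ to $j'$. Let $G$ have diagonal entries $1/w_j$ and off-diagonal entries $g(s_j,r_{j'})$. Then $YG=A(X)^k+A(X)^{k-1}$ has spectral radius at most 2.

For $h\ge1$, let $U=\{j:d(r_j,z)\le1\}$ and $V=\{j:d(s_j,z)\le h\}$. Entrywise, $G\ge(2h)^{-\alpha}\mathbf 1_V\mathbf 1_U^{T}$. Monotonicity of the spectral radius gives
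$$\mathbf 1_U^TY\mathbf 1_V\le2(2h)^\alpha.$$
This bounds the walks that end within $h$ of $z$. In particular, $Z_1=O(1)$.

Now let $k\ge2$, $h\ge4k$ and $M=\max_{0<i<k}Z_iZ_{k-i}$. A walk that ends at distance $\rho>h$ from $z$ has a jump of length at least $\rho/(2k)$. Cut it there, and sum over the second part using Fact 1. This gives
$$Z_k\le2(2h)^\alpha+O\big(k^{\alpha+1}Mh^{m-\alpha}\big).$$
With $h=4kM^{1/(2\alpha-m)}$ we get $Z_k=O(k^{\alpha+1}M^\mu)$, where $\mu=\alpha/(2\alpha-m)<1$.

Choose $\vartheta\in(0,1)$ with $2^{1-\vartheta}\mu<1$. By induction and concavity,
$$\ln Z_k\le O(\ln k)+2^{1-\vartheta}\mu\,Ck^\vartheta\le Ck^\vartheta,$$
provided $C$ is large enough. ∎

Fix a pattern $\kappa_v$ for each cell of level $t$, and let $X_t$ be their union. A walk is *pure* if it stays in one pattern. Every walk splits into maximal pure *segments*. Define
$$c_t(x)=\sum_{v\text{ of level }t}\ln(1+\tau_{\kappa_v}(x)),\qquad H^t_\theta(x,y)=\sum_{\pi\text{ in }X_t}e^{\theta|\pi|}\langle x,\pi,y\rangle.$$
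Parts (b) and (c) below say that, between distant nodes, the level multiplies the gain by one factor for each end. Part (d) is needed for the nodes of a pair, which need not be distant.

**Lemma 5.** *Let the sender $x$ and the receiver $y$ be at distance at least $\gamma\ell_t$ from all tokens of $X_t$, and put $\xi=d(x,y)/u_t$.*

*(a) The walks in $X_t$ that start (or end) in a ball of radius $u_t$ have total weight $O(u_t^\alpha)$.*

*(b) If $\xi\ge\sqrt R$, then $g(x,y)+H^t_{-2\delta}(x,y)\le g(x,y)\exp(c_t(x)+c_t(y)+\xi^{-\nu})$.*

*(c) If $\xi\ge R^2$, then $g(x,y)+H^t_{\delta}(x,y)\ge g(x,y)\exp(c_t(x)+c_t(y)-\xi^{-\nu})$.*

*(d) If $c_t(x)=o(1)$, then $H^t_{-2\delta}(x,y)\le(1+o(1))\sum_{\pi\text{ pure}}\langle x,\pi,y\rangle$.*

*Proof.* (a) The ball meets at most one pattern. Apply Lemma 4 to that pattern, with weights $e^\delta w_j$ and $u=O(u_t)$. As $\sum_k\exp(Ck^\vartheta-\delta k)=O(1)$, the claim holds for pure walks.

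Jumps between patterns are longer than $\sqrt R\,u_t$. By Fact 1, appending a further segment therefore multiplies the total weight by $o(1)$. Hence
$$\text{the walks with a given first (or last) segment }\pi\text{ weigh at most }(1+o(1))\,w(\pi). \tag{2}$$
This proves (a). By Fact 1 again, for every point $z$ and $h\ge u_t$,
$$\sum_{\pi:\ d(z,r(\pi))\ge h}g(z,r(\pi))\,w(\pi)=O\big((u_t/h)^{\alpha-m}\big), \tag{3}$$
and likewise with $s(\pi)$ in place of $r(\pi)$.

(b) Let $d=d(x,y)$ and
$$F(x)=1+\sum_\pi e^{-\delta|\pi|}g(x,r(\pi))\,w(\pi).$$
Define $F(y)$ symmetrically. By (2), $F(x)\le1+\sum_v\tau_{\kappa_v}(x)\le e^{c_t(x)}$, and similarly for $y$.

A term $\langle x,\pi,y\rangle$ with $|\pi|=k$ has $k+1$ jumps. Let $J$ be the length of a longest one. Removing that jump splits $\pi$ into a prefix and a suffix, possibly empty, which together determine $\pi$. Call $\pi$ *direct* if $(d/J)^\alpha\le e^{\delta k}$. The direct walks and the term $g(x,y)$ together contribute at most $g(x,y)F(x)F(y)$.

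Suppose $\pi$ is not direct. Since $J\ge\gamma\ell_t\ge u_t\xi^{-6q}$, we have $k=O(\ln\xi)$. Also $J<e^{-\delta/\alpha}d$, while the tokens span a total length of $O(ku_t)=o(d)$. So there is a second jump of length at least some $h=\Omega(d/\ln\xi)$, and $J\ge h$ as well.

Cutting at the second jump and using (3), the prefixes that contain such a jump contribute $O((u_t/h)^{\alpha-m})F(x)$ to $F(x)$. The same holds for suffixes. Thus the walks that are not direct contribute at most
$$O\big((d/h)^\alpha(u_t/h)^{\alpha-m}\big)\,g(x,y)F(x)F(y)\le\xi^{-\nu}g(x,y)F(x)F(y).$$

(c) Let $h=u_t\sqrt\xi\ge D_t$. Let $T(x)$ be the sum of $\tau_{\kappa_v}(x)$ over the cells within $h$ of $x$, and define $T(y)$ likewise. These two sets of cells are disjoint.

Concatenate a pure walk near $x$ with a pure walk near $y$, allowing either to be empty. The connecting jump has length at most $d(x,y)+4h=(1+o(1))\,d(x,y)$. Each nonempty part carries a factor of at least $e^\delta$. Therefore
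$$g(x,y)+H^t_\delta(x,y)\ge g(x,y)\big(1+e^{\delta/2}T(x)\big)\big(1+e^{\delta/2}T(y)\big).$$

At most one pattern is within $\sqrt R\,u_t/2$ of $x$. By (3), the others contribute some $\zeta=o(1)$ to $T(x)$. So the product of $1+\tau_{\kappa_v}(x)$ over the cells within $h$ of $x$ is at most
$$(1+T(x)-\zeta)\,e^\zeta\le1+e^\zeta T(x)\le 1+e^{\delta/2}T(x).$$
By (3), the remaining cells add $O(\xi^{-(\alpha-m)/2})\le\xi^{-\nu}/2$ to $c_t(x)$. The same holds at $y$.

(d) Let $z$ be the receiver of a token in $\kappa_v$. We claim that
$$\sum_{\pi\text{ pure, outside }\kappa_v}e^{-2\delta|\pi|}\langle x,\pi,z\rangle=o(1)\,g(x,z).$$
If $d(x,z)\le\sqrt R\,u_t$, then $g(s(\pi),z)\le g(x,z)$, and the sum is at most $(e^{c_t(x)}-1)\,g(x,z)$. Otherwise, remove $\kappa_v$, after which $c_t(z)=o(1)$ by (3), and apply (b) to $x$ and $z$.

Now sum over the first segment of a walk. By the claim, the walks with $i+1$ segments contribute to $H^t_{-2\delta}(x,y)$ at most $o(1)$ times as much as those with $i$ segments. The geometric series gives (d). ∎

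### 5.2 Interference from Outside a Territory

An option says nothing about the cells outside its territory. We show that these are harmless, whatever patterns they carry. Such a cell is either far away or lies next to a much heavier token that is already accounted for.

Given patterns for all cells, put $\Gamma_t(x)=\sum_{t'\le t}c_{t'}(x)$. The *full cost* $b_a^*$ of an item is the sum of $c_a(\kappa_v)$ over all cells of lower level than $a$.

**Lemma 6.** *Suppose the patterns and a token $j$ give the level-$t$ item $a$ an option of cost $b$. Then:*

*(a) $d(a,j')\ge\gamma\ell_{t'}$ for every token $j'$ of level $t'<t$;*

*(b) $b^*_a\le b+o(1)$;*

*(c) if $a$ is a pair, then $\Gamma_{t-1}(x)=o(1)$ for each of its nodes $x$.*

*Proof.* The *terms* of a pure walk are its summands in $\tau(x)$ for the nodes $x$ of $a$ and, if $a$ is a pair, its summand in $c_a$.

*Inside the territory.* The terms of the walks in the territory sum to $O(1)$. For a single this follows from $b<1$.

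For a pair, consider a walk $\pi$ in a level-$t'$ cell of the territory and a sender $x$ of $a$. Apply Lemma 1 with $\rho=d(x,r(\pi))$ and $\rho'=\rho+D_{t'}$. By (O2), $\rho/\rho'\ge R^{-O(1)}$, while the margin is at most $e^{-R}$. Also $\rho'=o(\Lambda_a)$, because the territory lies within $O(\eta\Lambda_a)$ of $x$. Hence
$$g(x,r(\pi))\,w(\pi)=o(1)\,w_a\langle s_a,\pi,r_a\rangle.$$
Receivers are symmetric. So for a pair, the $\tau$-terms in the territory even sum to $o(1)$.

For (b) and (c), it remains to show that the terms of the lower-level cells outside the territory sum to $o(1)$. These cells are of two kinds.

*Distant cells.* Suppose the cell lies in a level-$(t-1)$ cell farther than $\eta\lambda_j$ from $j$. It is then at distance at least $\eta\Lambda_a/2\ge u_{t-1}$ from $a$. By (3), summed over the levels, the $\tau$-terms of all such cells total $O((R^{-3}\ln R)^{\alpha-m})$. For a pair, the terms of $c_a$ total at most $(2\ln R)^\alpha$ times as much. Both are $o(1)$.

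*Shielded cells.* Any other cell lies in a cell claimed by a token $j'$, which we call a *shield*. Either $j'$ is in the territory, or it is in the pattern of $j$ and satisfies $\lambda_{j'}\le\lambda_j$ and $d(j,j')\le\lambda_j$. In both cases $d(a,j')\ge\gamma\lambda_{j'}/2$.

The terms of the one-element walks $(j')$, over all shields, sum to $O(1)$. For shields in the territory this was shown above. For the others it follows from (1) and (O1), since $w_a\le w_j$ and both gains between $j$ and $j'$ are $\Omega(1/w_j)$.

Let the shield $j'$ have level $t'$. The cells it claims lie within $2\eta\lambda_{j'}$ of its ports. By Lemma 5(a) and Fact 1, the pure walks of lower levels inside these cells have total weight
$$O\big(\lambda_{j'}^m\,u_{t'-1}^{\alpha-m}\big)=o(w_{j'}).$$
Seen from a node $x$ of $a$, every point of these cells is at distance at least $d(x,j')/2\ge u_{t'-1}$, while both ports of $j'$ are within $O(d(x,j'))$. So the terms of these walks sum to $o(1)$ times the terms of $(j')$. Summing over the shields proves (b) and (c).

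Part (a) follows from (O2) and the two distance bounds just given. ∎

### 5.3 Feasibility of Certified Families

Let $\mathcal S$ be a family of kept items, and fix $\theta\ge0$. For a sender $x$ and a receiver $y$ of items above level $t$, put
$$G_t(x,y)=g(x,y)+\sum_\pi e^{\theta|\pi|}\langle x,\pi,y\rangle,$$
where the sum runs over the walks on items of level at most $t$. For an item $a$ of level $t$, define
$$\chi_a=e^\theta w_a\,(G_{t-1}-g)(s_a,r_a),\qquad \tilde w_a=e^\theta w_a\sum_{k\ge0}\chi_a^k.$$
Thus $\chi_a$ is the weight of one return to $a$ through the lower levels. Grouping walks by their items of level $t$ gives
$$(G_t-G_{t-1})(x,y)=\sum G_{t-1}(x,r_{a_1})\,\tilde w_{a_1}\,G_{t-1}(s_{a_1},r_{a_2})\cdots\tilde w_{a_k}\,G_{t-1}(s_{a_k},y). \tag{4}$$
The sum is over the walks $(a_1,\dots,a_k)$ on level $t$. Finally, put $E_t(x,y)=\sum_{t'=1}^{t}(u_{t'}/d(x,y))^\nu$.

**Theorem 3.** *A family with a certificate is $0$-robust. Hence its links form a feasible set.*

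*Proof.* Take $\theta=0$. Distinct items of levels at least $t$ are at distance at least $\gamma\ell_t/2$. For a common home this follows from (O1) and the separation of tokens. For different homes on one level it follows from padding. For different levels it follows from (O1) and Lemma 6(a).

Consequently, if the sender $x$ and the receiver $y$ belong to items above level $t$, and not to the same pair, then $d(x,y)\ge R^2u_t$ and $E_t(x,y)=o(1)$.

We prove by induction on $t$ that, for all senders $x$ and receivers $y$ of items above level $t$,
$$(G_t-G_{t-1})(x,y)\le e^{\Gamma_{t-1}(x)+\Gamma_{t-1}(y)}\,H^t_{-2\delta}(x,y), \tag{5}$$
and that, unless they belong to the same pair,
$$G_t(x,y)\le g(x,y)\exp\big(\Gamma_t(x)+\Gamma_t(y)+E_t(x,y)\big). \tag{6}$$
The base case is (6) for $t=0$, where $G_0=g$.

Let $a$ have level $t$. If $a$ is a single, then $b_a^*=\Gamma_{t-1}(s_a)+\Gamma_{t-1}(r_a)$ and $w_ag(s_a,r_a)=\beta$. So (6) gives $\chi_a\le\beta(e^{b_a^*+o(1)}-1)$. If $a$ is a pair, sum (5) over the lower levels and apply Lemmas 6(c) and 5(d). This gives $\chi_a\le(1+o(1))\,b_a^*$.

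Now bound each factor $G_{t-1}$ in (4) by (6), and move the nodes of each $a_i$ to the ports of its token. Each gain changes by a factor $1+o(1)$, since $D_{t-1}=o(\ell_t)$. Attach to each item the factors $e^{\Gamma_{t-1}}$ at its receiver and its sender. Their product is $e^{b_a^*}$ for a single and $1+o(1)$ for a pair.

Let $a$ have token $j$ and cost $b$. By Lemma 6(b), and since the denominator of $\Phi_a(b)$ is at least $1/B$, each occurrence of $a$ contributes at most
$$(1+o(1))\,\Phi_a(b)\le e^{-2\delta}w_j,$$
including the errors of the adjacent gains. Distinct item walks give distinct token walks, so (5) follows. Adding (6) for $t-1$ and applying Lemma 5(b) gives (6) for $t$.

The same comparison applies to the sum in (4) without its first and last factors. That sum is therefore finite, by Lemma 5(a). A walk that uses level $t$ consists of such a middle part, with a possibly empty walk on lower levels at either end. All gains between distinct items are finite. By induction, the total weight of all walks is finite. ∎

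### 5.4 Certificates for Robust Families

For the converse, we run the same comparison in the opposite direction. Each token is chosen after the levels below it have been fixed.

**Theorem 4.** *Every $6\delta$-robust family of kept items has a certificate.*

*Proof.* Take $\theta=6\delta$. All walk sums are finite, so $\chi_a<1$ for every item. Lemma 2 provides the separation between items that was used in the previous proof.

We build the patterns from the bottom up. For the same nodes as in (5) and (6), we maintain
$$(G_t-G_{t-1})(x,y)\ge e^{\Gamma_{t-1}(x)+\Gamma_{t-1}(y)}\,H^t_{\delta}(x,y), \tag{7}$$
$$G_t(x,y)\ge g(x,y)\exp\big(\Gamma_t(x)+\Gamma_t(y)-E_t(x,y)\big). \tag{8}$$

Let $a$ have level $t$. Its full cost $b_a^*$ is already defined. Write the denominator of $\Phi_a(b_a^*)$ as $1-\chi_a^*$. Using (8) for a single, and the sum of (7) over the lower levels for a pair, we get
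$$\chi^*_a\le e^{-6\delta}\chi_a+o(1).$$
Thus $1-\chi_a^*\ge\delta$, and $e^{b_a^*}\le2$ for a single. It follows that
$$\Phi_a(b_a^*)\le\frac{2w_a}{\delta}\qquad\text{and}\qquad\tilde w_a\ge(1-o(1))\,\frac{e^{6\delta}w_a}{1-\chi_a^*}.$$

Give $a$ a token $j$ whose ports satisfy (O1) and whose weight satisfies
$$e^{3\delta}\Phi_a(b_a^*)\le w_j<e^{4\delta}\Phi_a(b_a^*).$$
Then $w_a\le w_j\le Bw_a$ and $d(s_j,r_j)\le2\lambda_j$. Let $\kappa_v$ consist of the tokens of the items with home $v$.

We have $\gamma_0\Lambda_a\ge2\gamma\lambda_j$. By Lemma 2, the tokens are therefore distinct and separated as a pattern requires. For the same reason, every higher item is at distance at least $\gamma\lambda_j$ from $j$.

Insert (8) into (4) and move nodes to ports as before. For a pair, bound the factors $e^{\Gamma_{t-1}}$ from below by 1. Each occurrence of $a$ contributes at least
$$(1-o(1))\,e^{6\delta}\Phi_a(b_a^*)\ge e^\delta w_j.$$
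This proves (7). Applied without the first and last factors of (4), the comparison shows that $\sum_{\pi\text{ in }X_t}e^{\delta|\pi|}w(\pi)$ is finite. So each $\kappa_v$ is $\delta$-robust and is indeed a pattern. Now (7) and Lemma 5(c) give (8), which completes the induction.

Conditions (O1) and (O2) were checked above. Condition (O3) holds because the cost of an option is at most the full cost and $\Phi_a$ is increasing. ∎

## 6 Implications: Approximating Scheduling

We first fix the parameters. The robustness given by Thm. 2 depends on a bound for the margins, while Sec. 5 needs margins far smaller than that bound. We therefore use $q$ disjoint ranges of margins and discard the pairs in one of them.

Let $q$ be large in terms of $\varepsilon$ and $C_1$, and let $\sigma_0=1/4$. For $k=1,\dots,q$, do the following:

1. Obtain $\theta_k$ from Thm. 2 with the parameters $1/q$ and $\sigma_{k-1}$.
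2. Set $\delta=\theta_k/6$.
3. Choose $R$ large enough for Secs. 4 and 5, and so that $\sigma_k=e^{-R}<\min(\theta_k,\sigma_{k-1})$.

Each $k$ has its own $q^2$ layouts, for a total of $q^3$. Each layout will receive its own slots. From now on, constants may depend on all these parameters.

### 6.1 From Options to Slots

For each layout, each home $v$ and each pattern $\kappa$ of $v$, create one *seat* for each token of $\kappa$, and one further *host seat*. There are $O(n^2)$ seats. An option *occupies* the seat of its own token. It also occupies the host seat of $(v',\kappa_{v'})$ for each home $v'$ in its territory.

The next lemma shows that counting occupants is all that is needed.

**Lemma 7.** *Let each item of a family have an option, all in one layout. Let $n_{v,\kappa}$ be the largest number of these options that occupy one seat of $(v,\kappa)$. Then the links of the family can be scheduled in $\max_v\sum_\kappa n_{v,\kappa}$ slots, in polynomial time.*

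*Proof.* Process the cells from the top down, choosing a pattern for each cell in each slot. Cells that are not homes receive the empty pattern.

At a home $v$, call a slot *owned* if it contains an item whose territory includes $v$. This item is unique, because territories under a common choice of patterns are disjoint. Give each owned slot the pattern prescribed by its owner's option. At most $n_{v,\kappa}$ slots receive $\kappa$ in this way.

There are enough slots to extend this choice so that each $\kappa$ is used at least $n_{v,\kappa}$ times. For each token of $\kappa$, place the items occupying its seat in distinct slots that use $\kappa$.

In the end every slot has a certificate, and Thm. 3 applies. ∎

### 6.2 The Linear Program

Form a graph with a vertex for each link $i$ and a private dummy vertex $\bar i$. View the single $i$ as the edge $i\bar i$, and a pair as the edge between its links. A partition of $L$ into items is then a matching that covers $L$.

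Take a variable $z_o\ge0$ for each option $o$ in each layout. Let $x_a$ be the sum of $z_o$ over the options of item $a$. The program minimizes $Y$ subject to
$$x\text{ lies in the matching polytope},\qquad \sum_{a\ni i}x_a=1\quad\text{for each link }i,$$
$$\sum_{o\text{ occupies }s}z_o\le y_{v,\kappa}\quad\text{for each seat }s\text{ of }(v,\kappa),\qquad \sum_\kappa y_{v,\kappa}\le Y\quad\text{for each home }v.$$
Let $(z',y',Y')$ denote a solution of the same program restricted to singles. Put
$$p=(1-1/q)\,(2/3-1/q)\,(1-C_1/q).$$

**Lemma 8.** *Both programs can be solved in polynomial time. Their optima satisfy $Y\le OPT/(pq^3)$ and $Y'\le2\,OPT/(pq^3)$.*

*Proof.* For each slot of an optimal schedule, perform the following experiment.

1. Choose $k\in\{1,\dots,q\}$ uniformly, and discard the pairs with margin in $(\sigma_k,\sigma_{k-1}]$.
2. Apply Thm. 2 to the remaining links.
3. Choose one of the $q^2$ layouts of $k$ uniformly, and discard the items it does not keep.
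4. Take a certificate for the remaining family, by Thm. 4.

The pairs in a feasible set are disjoint, so step 1 discards a link with probability at most $1/q$. With Thm. 2 and Lemma 3, each link is covered with probability at least $p$.

Let $pz_o$ be the probability that option $o$ arises. Let $py_{v,\kappa}$ be the expected number of slots that choose the layout of $v$ and give $v$ the pattern $\kappa$. A certificate occupies each seat at most once, and only seats of its own patterns. So the seat constraints hold, and $\sum_\kappa y_{v,\kappa}=OPT/(pq^3)$.

Each link is now covered to extent at least 1, and lies in at most one pair $a$ with $x_a>0$. Scale down the options of each pair until $x_a\le1$. Then scale down those of the singles until every link is covered exactly once. The support of $x$ is a union of paths, so $x$ lies in the matching polytope.

For $Y'$, replace each pair by a random one of its links after step 2. Fact 2 preserves robustness, and the bound on the covering probability is halved.

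To solve the programs, represent an option by the 0/1 vector of its item and its seats. Let $Z$ be the convex hull of these vectors and the origin. The vector formed by $x$ and the seat loads is constrained to lie in $nZ$.

Linear optimization over $Z$ is a knapsack problem on a tree. Fix an item, a layout, a home pattern and a token. For each lower cell and each budget in $\{0,1/(Rn^2),\dots,1\}$, compute the best way to fill the territory from that cell down. To do so, try each pattern that satisfies (O2), and divide the remaining budget among the unclaimed children one at a time. Combine the children claimed by the fixed token in the same way, and check (O1) and (O3).

The equivalence of optimization and separation [6], applied to $Z$ and to the matching polytope, now solves both programs in polynomial time. It also decomposes the solutions into polynomially many options. ∎

### 6.3 Rounding

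We use the following theorem of Chekuri, Vondrák and Zenklusen.

**Theorem 5** [3]. *For each fixed $\rho\in(0,1/2)$ there are $c>0$ and a randomized polynomial-time procedure with the following properties. Given a point $x$ in the matching polytope of a graph, it returns a matching $M$ with $\Pr[a\in M]=(1-\rho)x_a$ for each edge $a$. For every function $f(M)=\sum_{a\in M}f_a$ with $f_a\in[0,1]$,*
$$\Pr[f(M)\ge(1+\rho)\mu]\le e^{-c\mu}\quad\text{if }\mu\ge\mathbb E f(M),$$
$$\Pr[f(M)\le(1-\rho)\mu]\le e^{-c\mu}\quad\text{if }0\le\mu\le\mathbb E f(M).$$

*Proof of Theorem 1.* Solve both programs, and apply Thm. 5 to $x$ with $\rho=1/q$. Each item $a\in M$ independently picks an option $o$ with probability $z_o/x_a$. Each link left uncovered becomes a single and independently picks an option according to $z'$.

Fix a seat of $(v,\kappa)$. Let $f_a$ be the probability that a matched item $a$ occupies it, and let $f'_i$ be the corresponding probability for an uncovered link $i$. Then $\mathbb Ef(M)\le y_{v,\kappa}$, and $F'=\sum_if'_i\le y'_{v,\kappa}$.

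The sum of $f'_i$ over the covered links is a linear function of $M$. It has coefficients in $[0,2]$ and mean $(1-\rho)F'$. Apply the upper tail bound to $f$, and the lower tail bound to half of this function. With probability at least $1-n^{-C}$, for a constant $C$ of our choice,
$$f(M)\le(1+\rho)\,y_{v,\kappa}+O(\log n),\qquad \sum_{i\text{ uncovered}}f'_i\le2\rho\,y'_{v,\kappa}+O(\log n).$$

Given $M$, the number of occupants of the seat is a sum of independent indicators. Its mean is the sum of the two left sides. A Chernoff bound and a union bound over the $O(n^2)$ seats show that, with probability at least $1/2$,
$$n_{v,\kappa}\le(1+\rho)^2\,y_{v,\kappa}+4\rho\,y'_{v,\kappa}+O(\log n)\qquad\text{for all }v,\kappa.$$
We repeat the rounding until this holds.

A cell has $O(1)$ patterns. Applying Lemma 7 in each of the $q^3$ layouts, and then Lemma 8, we obtain a schedule of length at most
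$$q^3\big((1+\rho)^2Y+4\rho Y'\big)+O(\log n)\le\frac{(1+\rho)^2+8\rho}{p}\,OPT+O(\log n).$$
The coefficient tends to $3/2$ as $q\to\infty$, so it is at most $3/2+\varepsilon$ for large $q$. Powers for each slot are found by solving its SINR constraints with equality. ∎

## 7 Limitations of the Approach

The fraction $2/3$ in Thm. 2 cannot be raised. Place three senders on the unit circle, $120^\circ$ apart, and their receivers at the same angles on a concentric circle of radius $\rho<1$. All off-diagonal entries of $A(S)$ then equal
$$\beta\left(\frac{(1-\rho)^2}{1+\rho+\rho^2}\right)^{\alpha/2}.$$
Given $\theta>0$, choose $\rho$ so that this value lies in $[e^{-\theta}/2,\,1/2)$. The three links are feasible and contain no pair, but they are not $\theta$-robust. A $\theta$-robust family therefore covers at most two of them. Going below $3/2$ by this route would require items of three links, and hence the rounding of hypergraph matchings. We do not claim that $3/2$ is optimal for the problem itself.

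The guarantee is asymptotic. Because of the additive $O(\log n)$ term, it does not improve on [10] when $OPT$ is bounded. The polynomial running time has a very large degree. The assumptions $\beta>1$ and $m<\alpha$ enter through Lemma 2 and Fact 1, respectively, and we have not treated power limits or the weighted capacity problem.

## References

[1] N. Bansal, M. Eliáš and A. Khan. Improved approximation for vector bin packing. In *SODA*, 2016.

[2] L. H. Brandenburg. On identifying the maximal ideals in Banach algebras. *J. Math. Anal. Appl.*, 50, 1975.

[3] C. Chekuri, J. Vondrák and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*, 2011.

[4] M. Frazier, F. Nazarov and I. E. Verbitsky. Global estimates for kernels of Neumann series and Green's functions. arXiv:1403.3945, 2014.

[5] O. Goussevskaia, Y. A. Oswald and R. Wattenhofer. Complexity in geometric SINR. In *MobiHoc*, 2007.

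[6] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, 1988.

[7] A. Gupta, R. Krauthgamer and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *FOCS*, 2003.

[8] P. Gupta and P. R. Kumar. The capacity of wireless networks. *IEEE Trans. Inf. Theory*, 46(2), 2000.

[9] M. M. Halldórsson. Wireless scheduling with power control. *ACM Trans. Algorithms*, 9(1), 2012.

[10] M. M. Halldórsson and T. Tonoyan. How well can graphs represent wireless interference? In *STOC*, 2015. Theorem numbers refer to arXiv:1411.1263.

[11] M. M. Halldórsson and T. Tonoyan. The price of local power control in wireless scheduling. In *FSTTCS*, 2015. arXiv:1502.05279.

[12] M. M. Halldórsson and T. Tonoyan. Effective wireless scheduling via hypergraph sketches. *SIAM J. Comput.*, 2021. arXiv:1806.10964.

[13] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 32(1), 1985.

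[14] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*, 1982.

[15] T. Kesselheim. A constant-factor approximation for wireless capacity maximization with power control in the SINR model. In *SODA*, 2011.

[16] T. Kesselheim. Approximation algorithms for wireless link scheduling with flexible data rates. In *ESA*, 2012. arXiv:1205.1331.

[17] H. Lin and F. Schalekamp. On the complexity of the minimum latency scheduling problem on the Euclidean plane. arXiv:1203.2725, 2012.

[18] T. Moscibroda and R. Wattenhofer. The complexity of connectivity in wireless networks. In *INFOCOM*, 2006.
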